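# The Reward–Reliability Function of Constrained MDPs: Optimal Control under Exponentially Small Outage Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

An outage constraint in reinforcement learning (RL) bounds the probability that the discounted cost exceeds a threshold. We ask how small this probability can be made, and how much return must be given up to make it small. We answer both questions for every finite constrained Markov decision process as the horizon $H=1/(1-\gamma)$ grows, with no ergodicity or density assumption. The optimal cost quantiles at outage level $e^{-EH}$, divided by $H$, converge to the unique solution of an explicit differential equation with one unknown per state. The normalized optimal return converges, outside countably many thresholds, to the value of a savings problem in which these quantiles act as reserve requirements. In ergodic models the trade-off between return and safety disappears. For all but finitely many normalized thresholds above the minimum mean cost, a single policy comes within a factor $1+\eta$ of the smallest outage probability of any policy and within $O(\log(2+1/\eta))$ of the expectation-constrained optimal return, uniformly in $H$. The logarithm cannot be improved.

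## 1 Introduction

Constrained RL maximizes the return $V^\pi(s)=\mathbb E_\pi[\sum_t\gamma^t r(S_t,A_t)]$ while limiting the discounted cost $X=\sum_t\gamma^t c(S_t,A_t)$. Its usual form is

$$\text{Maximize } V^\pi(s)\quad\text{subject to}\quad \mathbb E_\pi[X]\le d. \tag{ExpCP}$$

A bound on the mean says little about rare failures. Jung, Cho, Park and Sung [1] therefore study

$$\text{Maximize } V^\pi(s)\quad\text{subject to}\quad \Pr\nolimits_\pi[X>d]\le\epsilon. \tag{ProbCP}$$

They rewrite the constraint as a bound on the $(1-\epsilon)$-quantile of $X$ and appeal to a large deviation principle (LDP) for its tail. As the rate function is hard to find, they fit a Weibull law. This leaves two basic questions open: which pairs $(d,\epsilon)$ are feasible, and what is the optimal return when they are?

A small example shows what an answer has to capture. A machine in the state *home* may rest, with no reward and no cost, or work, with reward 1 and no cost. Work sends it to *repair* with probability $1/2$ and otherwise leaves it at home. A repair step has reward 1 and cost 1, and returns home with probability $1/2$. Let $d=xH$ with $1/2<x<1$. Under (ExpCP) the machine can always work. If $\epsilon$ is very small, however, one long repair is already too likely. The machine must then rest until discounting has enlarged its remaining budget enough to absorb such a repair. The outage constraint thus demands a *reserve* before a risky state is entered.

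We show that these reserves describe the problem completely when $\epsilon=e^{-EH}$. Theorem 1 computes them for every finite model, which gives the optimal rate function. Theorem 2 computes the optimal return from them (Section 3). Theorem 3 goes from exponents to the exact boundary of feasibility, and constructs a policy that is nearly the safest and nearly the most rewarding at once (Section 4).

## 2 Background and Related Works

**Constrained RL.** A finite constrained Markov decision process (CMDP) has a set $\mathcal S$ of $n$ states, finitely many actions, a kernel $M(s'|s,a)$, and rewards and costs $r,c\in[0,1]$. We fix these and let $H\ge2$ grow. Policies may be randomized and history-dependent. The optimal values of the two problems are $V_{\rm Exp}(s,d)$ and $V_{\rm Prob}(s,d,\epsilon)$. We write $c_t=c(S_t,A_t)$.

A policy is *simple* if it is stationary and deterministic. A *class* $K$ is a recurrent class of a simple policy, together with its actions. Its stationary mean cost and reward are $c_K$ and $r_K$, and $x_0=\min_Kc_K$. The CMDP is *ergodic* if every simple policy induces an irreducible chain. The minimum outage probability and the optimal quantile are

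$$W(s,b)=\inf_\pi\Pr\nolimits_\pi[X>b\mid S_0=s],\qquad q^*_\epsilon(s)=\inf\{b:W(s,b)\le\epsilon\}.$$

The optimality equation for $W$ goes back to White [2]. For a fixed discount factor, Brázdil et al. [3] approximate $q^*_\epsilon$, using the view of discounting as interest that we also adopt. Bertrand et al. [4] approximate the outage probability of a Markov chain. Chow et al. [5] give locally convergent gradient methods, and Lu and Yi [6] give sample bounds under an additive margin on $\epsilon$. These works do not describe the optimal value at long horizons.

Ross and Varadarajan [7] showed that, in communicating models, an almost-sure constraint on the long-run average cost is governed by the usual linear program. Budget feedback is also known to give bounded loss in resource allocation [8, 9], and the earning phase of our policy uses that idea. Neither line of work compares the failure probability with its exact minimum.

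**Large deviation principle.** For uncontrolled compound Poisson risk processes, Asmussen and Nielsen [10] express the ruin exponent as the integral of a local adjustment coefficient. This is the closest precedent for Theorem 1, and Corollary 1 has the same form. Optimal large deviation rates have also been obtained by duality with risk-sensitive control [11], for example in ergodic diffusion models [12]. To our knowledge, neither the optimal exponent nor the optimal return was known for general finite discounted CMDPs.

*Table 1: Comparison with the closest results.*

| Papers | Model | Tail of the cost | Optimal return |
|---|---|---|---|
| QCPO [1] | Discounted CMDP | Fitted Weibull law | Approximate improvement step |
| [7] | Communicating, average cost | No rate | Long-run average |
| [10] | Uncontrolled risk process | Exact exponent | Not considered |
| This paper | Every finite discounted CMDP | Exact optimal exponent | Limit at every exponent |

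## 3 The Reward–Reliability Function

### 3.1 Motivation: Problem of Applying the Legendre Transform

The usual way to find a rate function is to take the Legendre transform of a log-moment generating function. This always gives a convex function. But a chain that enters one of two closed components at random has the smaller of two rate functions, which need not be convex. Under control, the states that are safe to visit also change with the target probability.

We therefore fix the outage level and follow the quantiles of all states together. Seen from a state $s$, states with a larger quantile must be avoided, and states with a smaller quantile carry negligible risk. The growth of the quantile at $s$ is decided by the states that share it.

### 3.2 Theoretical Results

All proofs are in Appendix B. Let $Q\in\mathbb R^{\mathcal S}$ and $z=Q(s)$. Run a simple policy from $s$, and let $T$ be the first time at which $Q(S_T)\ne z$. Call the policy *admissible* if $Q(S_T)<z$ almost surely on $\{T<\infty\}$. Define

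$$\Theta(s,Q)=\inf_{z'>z}\ \sup\Big\{\theta>0:\ \sum_{t\ge0}\mathbb E_\pi\big[e^{\theta\sum_{k<t}(c_k-z')};\,t<T\big]<\infty\text{ for some admissible }\pi\Big\}, \tag{1}$$

with $\sup\emptyset=0$. Note that convergence in (1) is a finite spectral condition. The matrix $M(s''|s',\pi(s'))e^{\theta(c(s',\pi(s'))-z')}$, restricted to the states reachable before $T$, must have spectral radius below 1.

Let $Q_0(s)$ be the minimum, over simple policies, of the largest $c_K$ among the classes that the policy can reach from $s$.

**Theorem 1 (Optimal quantiles).** *For every finite CMDP, every state $s$ and every $E>0$, the limit*

$$Q(s,E)=\lim_{H\to\infty}q^*_{e^{-EH}}(s)/H$$

*exists. Extended by $Q(\cdot,0)=Q_0$, it is the unique continuous function on $[0,\infty)$ with this initial value whose right derivatives at every $E>0$ are finite and satisfy*

$$\frac{\partial^+Q(s,E)}{\partial E}=\frac1{\Theta(s,Q(\cdot,E))},\qquad s\in\mathcal S, \tag{2}$$

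*where $1/\infty=0$.*

A fixed stationary randomized policy, as considered in [1], is covered by taking state–action pairs as states. In ergodic models the system reduces to one integral.

**Corollary 1.** *For an ergodic CMDP, let*

$$\Lambda(\theta)=\min_{\pi\text{ simple}}\frac1\theta\log\operatorname{spr}\big(M(s'|s,\pi(s))e^{\theta c(s,\pi(s))}\big)_{s,s'},\qquad \theta(z)=\sup\{\theta>0:\Lambda(\theta)\le z\},$$

*where $\operatorname{spr}$ is the spectral radius. If $x>x_0$ and $\theta(x)<\infty$, then*

$$\lim_{H\to\infty}-\frac1H\log W(s,xH)=\int_{x_0}^x\theta(z)\,dz.$$

We next turn to the return. Given reserves $\beta\in[0,1]^{\mathcal S}$, consider the following *savings problem*, which involves neither $\gamma$ nor $\epsilon$. A position is a pair $(s,z)$ with $z>\beta(s)$. There are two kinds of move.

- **Step.** Choose an action $a$ all of whose possible successors $s'$ satisfy $\beta(s')<z$. Move to $(s',z)$ with probability $M(s'|s,a)$, without reward or discounting.
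- **Stay.** Choose a class $K\ni s$ and $m\in(0,1)$, and put $z'=(z-(1-m)c_K)/m$. This is allowed if $\min(z,z')>\max_K\beta$. Collect $(1-m)r_K$, move to $(s,z')$, and discount the future by $m$.

Let $R_\beta(s,z)\in[0,1]$ be the supremum of the expected payoff over deterministic plans with a bounded number of moves. It is nondecreasing in $z$, and it is the least nonnegative function satisfying

$$R_\beta(s,z)\ge\sum_{s'}M(s'|s,a)R_\beta(s',z),\qquad R_\beta(s,z)\ge(1-m)r_K+mR_\beta(s,z') \tag{3}$$

for all allowed moves.

**Theorem 2 (Optimal return).** *Take any finite CMDP and any $E>0$, and let $\beta=Q(\cdot,E)$. If $x<\beta(s)$, then (ProbCP) with $d=xH$ and $\epsilon=e^{-EH}$ is infeasible for large $H$. If $x>\beta(s)$, then*

$$R_\beta(s,x)\le\liminf_{H\to\infty}\frac{V_{\rm Prob}(s,xH,e^{-EH})}H\le\limsup_{H\to\infty}\frac{V_{\rm Prob}(s,xH,e^{-EH})}H\le R_\beta(s,x+).$$

*In particular, the limit exists and equals $R_\beta(s,x)$ for all but countably many $x>\beta(s)$.*

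Thus, to first order, the tail of the cost affects the optimal return only through one quantile per state.

## 4 Policy Optimization at the Minimum Outage Probability

An exponent determines a probability only up to a factor $e^{o(H)}$. We now compare a policy with $W(s,d)$ itself.

**Assumption 1 (Weak communication).** Each class can be reached with probability one from every state.

**Assumption 2 (Regular threshold).** $d=xH$ with $x\in(x_0,1)\setminus\Xi$. Here $\Xi$ is the finite set consisting of $0$, $1$, the numbers $c_K$, and the mean costs of the simple cycles of the transition graph.

### 4.1 Overall Structure of the Policy

The policy tracks the remaining budget $B_0=d$, $B_{t+1}=(B_t-c_t)/\gamma$, and alternates between two phases. In a *saving* phase it minimizes the outage probability until the budget exceeds $d$ by a buffer of order $\log(2+1/\eta)$. In an *earning* phase it switches between two simple policies that are optimal for the average-reward Lagrangian of (ExpCP). One has mean cost below $x$ and the other above. If the buffer falls too low, it returns to saving.

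The main difficulty is to bound the length of a saving phase, because the safest policy is defined only through an exponentially small probability. We show that $\log W(s,\cdot)$ changes at a rate bounded above and below independently of $H$ (Lemma 3). This forces the safest policy to accumulate budget at linear speed (Lemma 4).

### 4.2 Performance Guarantee

**Theorem 3.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on the CMDP and $x$, with the following property. For all $H\ge C$ and all $\eta>0$, some policy $\pi$ satisfies, from every state $s$,*

$$\Pr\nolimits_\pi[X>d]\le W(s,d)+\eta\max_{s'}W(s',d),\qquad V^\pi(s)\ge V_{\rm Exp}(s,d)-C\log(2+1/\eta).$$

*If the CMDP is ergodic, the first bound can be replaced by $(1+\eta)W(s,d)$. Conversely, $V_{\rm Prob}(s,d,\epsilon)\le V_{\rm Exp}(s,d)+C$ for every feasible $\epsilon\le1/H$.*

Note that returns are on the scale $H$, while $W(s,d)$ is exponentially small. In an ergodic model, tightening $\epsilon$ from $1/H$ all the way to $2W(s,d)$ changes the optimal return by only $O(1)$.

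## 5 Examples

### 5.1 A Model with a Real Trade-off

In the machine example, resting gives $Q(\text{home},E)=0$. At repair, (1) gives $\Theta=\log2/(1-Q)$, so $Q(\text{repair},E)=1-e^{-E/\log2}$. In the savings problem the machine must rest until its budget passes this level, and it can then work forever. Hence, for $1/2<x<1$,

$$\frac{V_{\rm Prob}(\text{home},xH,e^{-EH})}H\to\min\Big\{1,\frac{x}{1-e^{-E/\log2}}\Big\},\qquad \frac{V_{\rm Exp}(\text{home},xH)}H\to1.$$

Reliability has no first-order price up to a critical exponent, and a price of order $H$ beyond it. Since $W(\text{home},d)=0$, this also shows that the maximum over states in Theorem 3 is needed.

### 5.2 An Ergodic Model

Let $\mathcal S=\{0,1\}$ and $c(s,a)=s$. Action $a\in\{1,2,3\}$ leads to state 1 with probability $a/4$, and the three actions have rewards $0,3/4,1$. Here $\Lambda(\theta)=\theta^{-1}\log((3+e^\theta)/4)$. The rate function vanishes at $x=1/4$ and diverges logarithmically at $x=1$, so it is not of Weibull form. This model also shows that Theorem 3 is sharp.

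**Proposition 1.** *Take $s=0$ and $x=0.7\notin\Xi$. There are $\kappa,C>0$ such that, for large $H$ and all $\eta\in(0,1)$, every policy with outage probability at most $(1+\eta)W(0,d)$ satisfies*

$$V^\pi(0)\le V_{\rm Exp}(0,d)-\kappa\min\{\log(1/\eta),H\}+C.$$

## 6 Conclusion

We have determined the feasible outage exponents and the limiting optimal return of every finite CMDP. A rare-outage constraint amounts to a reserve requirement at each state, and the reserves solve (2). In ergodic models, nearly optimal safety and nearly optimal return are compatible. The results concern a known finite model with one constraint, and their constants depend on the model. We do not claim an efficient algorithm for computing $W$ or for learning these policies.

## Appendix A: More Backgrounds

Let $p$ be the smallest positive transition probability. Constants $C,\kappa>0$ may change from line to line and never depend on $H$ or $\eta$.

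### A.1 The Budget Process

From an initial budget $b$ we have $\gamma^tB_t=b-\sum_{k<t}\gamma^kc_k$. So $X>b$ exactly when some $B_t$ is negative. Moreover,

$$B_{t+1}-B_t=(B_t/H-c_t)/\gamma. \tag{4}$$

This increment is at least $-2$ if $B_t\ge0$, at most $2$ if $B_t\le H$, and at most $4$ in absolute value on $[-H,2H]$. Along a fixed trajectory, an extra initial budget $y$ becomes $\gamma^{-t}y$.

The function $W(s,\cdot)$ is nonincreasing, equals 1 for $b<0$, and vanishes for $b\ge H$. Conditioning on the first step gives

$$W(s,b)=\min_a\sum_{s'}M(s'|s,a)\,W\big(s',(b-c(s,a))/\gamma\big).$$

Let $\pi^*(s,b)$ be a minimizer, and write $W_t=W(S_t,B_t)$. Under $\pi^*$, the process $W_t$ is a martingale and $W_{t+1}\le W_t/p$. Since $\Pr[B_t<0]\le\mathbb EW_t=W_0$, the policy $\pi^*$ attains $W$.

We fix one tie-breaking rule. Let $U$ solve

$$U(s)=\min_a\Big\{c(s,a)+\gamma\max_{s':M(s'|s,a)>0}U(s')\Big\}.$$

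When $b\ge U(s)$, we let $\pi^*$ use a minimizer of this equation. Then

$$B_{t+1}-U(S_{t+1})\ge(B_t-U(S_t))/\gamma, \tag{5}$$

so $W(s,b)=0$. When $b<U(s)$, the reverse inequality holds along worst-case successors under any policy, so $W(s,b)>0$.

### A.2 Standard Facts on Finite MDPs

We use the following facts [13, 14].

**(F1)** Call a nonnegative measure $\nu$ on state–action pairs *balanced* if $\sum_a\nu(s',a)=\sum_{s,a}M(s'|s,a)\nu(s,a)$ for all $s'$. Every balanced measure is a nonnegative combination of stationary measures of classes. Dually, if $f(s,a)$ has mean at most $g$ on every class, then $f+Mh-h\le g$ for some $h:\mathcal S\to\mathbb R$. For a simple policy with a single class, on which $f$ has mean $g$, some $h$ gives equality along that policy.

**(F2)** The maximum probability of reaching a set is attained by a simple policy.

**(F3)** Given $D\subseteq\mathcal S$, consider the pairs $(s,a)$ such that $s$ and all its possible successors under $a$ lie in $D$. An *end component* is a set of such pairs that is closed under transitions and strongly connected. Maximal end components have disjoint state sets. Until a policy first uses a pair not of this kind, its expected number of steps using pairs outside the maximal end components is bounded by a constant independent of the policy.

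## Appendix B: Proofs

### B.1 Two Lemmas on the Budget

**Lemma 1.** *Let $z\ge0$, $\theta>0$, and let $T$ be a stopping time. Suppose a simple policy satisfies $\sum_t\mathbb E[e^{\theta\sum_{k<t}(c_k-z)};t<T]\le C$. If $b\ge zH$, $y\ge0$ and $B_0=b+y$, then*

$$\Pr[B_t<b\text{ for some }t<T]\le Ce^{-\theta\gamma y}.$$

*If every class that the policy can reach has $c_K<z$, the hypothesis holds with $T=\infty$ for some $\theta$ and $C$.*

*Proof.* At the first $t$ with $B_t<b$, (4) gives $\sum_{k<t}(c_k-z)>\gamma y$. Apply Markov's inequality and sum over $t$.

For the last claim, choose $N$ such that $\mathbb E\sum_{k<N}(c_k-z)\le-1$ from every reachable state. For small $\theta$, the exponential moment of this sum is below 1 from each such state. The series then converges geometrically. ∎

**Lemma 2.** *Let $s\in D\subseteq\mathcal S$, $z\in(0,1)\setminus\Xi$ and $z'<z$. Suppose no simple policy started at $s$ stays in $D$ and reaches only classes with $c_K<z$. Then there are $\kappa,C>0$ such that, for large $H$, all $b\le z'H$ and every policy started at $(s,b)$, the following has probability at least $\kappa$: an outage occurs, or the process reaches a state outside $D$ with budget at most $b+C$.*

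*Proof.* Call a class *good* if it lies in $D$ and has $c_K<z$. List the good classes and let $G$ be their union. At each state of $G$, use the action of the first good class containing it. This keeps the process in $G$. Each resulting class coincides with the first good class that it meets, and so is good. By (F2) and the hypothesis, the maximum probability $v$ of entering $G$ before leaving $D$ is therefore less than 1.

Make the states of $G\cup D^c$ absorbing with cost 1. Every class of the modified model has mean cost above $z$. By (F1), $c+Mh-h\ge z+\omega$ for some $h$ and some $\omega>0$. Azuma's inequality and a union bound give a constant $C$ such that, under every policy, with probability at least $1-(1-v)/2$,

$$\sum_{k<t}(z-c_k)\le(C-\omega t)/2\quad\text{for all }t.$$

With probability at least $(1-v)/2$, this holds and $G$ is not entered. On that event, induction in (4) gives $B_t\le b+(C-\omega t)/(2\gamma)\le b+C\le zH$ up to the exit from $D$. If there is no exit, $B_t$ eventually becomes negative. ∎

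### B.2 Proof of Theorem 1

The functions $E\mapsto q^*_{e^{-EH}}(s)/H$ are nondecreasing with values in $[0,1]$. By Helly's theorem, every sequence $H\to\infty$ has a subsequence along which they converge pointwise, say to $Q$. Along this subsequence, for large $H$,

$$z>Q(s,E)\Rightarrow W(s,zH)\le e^{-EH},\qquad z<Q(s,E)\Rightarrow W(s,zH)>e^{-EH}. \tag{6}$$

It suffices to show that $Q$ solves the stated problem and that the solution is unique.

**Step 1: continuity.** Let $0<h<E_0<E$, $z>Q(s,E)$ and $y>\max_{s'}[Q(s',E_0+h)-Q(s',E_0-h)]$. Start with budget $(z+y)H$, but act as $\pi^*$ would with budget $zH$. Let $B_t$ and $W_t$ refer to this smaller budget. Stop when $W_t>e^{-E_0H}$, and from then on use $\pi^*$ with the true budget.

No outage occurs without stopping. By the maximal inequality, stopping has probability at most $e^{-(E-E_0)H}$. At that time $W_t\le e^{-E_0H}/p\le e^{-(E_0-h)H}$. The true budget is at least $B_t+yH$, so by the choice of $y$ the remaining risk is at most $e^{-(E_0+h)H}$ for large $H$. Thus $W(s,(z+y)H)\le e^{-(E+h)H}$, which gives

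$$Q(s,E+h)-Q(s,E)\le\max_{s'}[Q(s',E_0+h)-Q(s',E_0-h)].$$

The monotone functions $Q(s',\cdot)$ have common points of differentiability $E_0$ arbitrarily close to 0. At such a point the right side is $O(h)$. Hence $Q$ is locally Lipschitz on $(0,\infty)$.

**Step 2: initial value.** If $z>Q_0(s)$, Lemma 1, applied at a level between $Q_0(s)$ and $z$, gives $W(s,zH)\le e^{-\kappa H}$ for large $H$. If $0<z<Q_0(s)$, Lemma 2 with $D=\mathcal S$, again at an intermediate level, gives $W(s,zH)\ge\kappa$. Therefore $Q(s,0+)=Q_0(s)$.

For the next two steps, fix $s$ and $E>0$. Put $z=Q(s,E)$ and $\Theta=\Theta(s,Q(\cdot,E))$. Let $L_-$, $L$ and $L_+$ be the sets on which $Q(\cdot,E)$ is below, equal to and above $z$. By continuity and (6), there is $0<\omega<\min(1,E)$ such that, for large $H$,

$$W(s',(z-\omega)H)\le e^{-(E+\omega)H}\ \text{ on }L_-,\qquad W(s',(z+\omega)H)>e^{-(E-\omega)H}\ \text{ on }L_+. \tag{7}$$

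**Step 3: upper bound on the derivative.** Let $0<\theta<\Theta$, $0<h<\omega$, $z'>z$ and $z''>z'+h/\theta$. Some admissible policy makes the series in (1) converge at $z'$ with an exponent at least $\theta$. Run it from $(s,z''H)$ until the state enters $L_-$ or the budget falls below $z'H$. Then switch to $\pi^*$.

The budget at the switch is at least $z'H-2$. By Lemma 1, (6) and (7), for large $H$,

$$W(s,z''H)\le e^{-(E+\omega)H}+Ce^{-\theta\gamma(z''-z')H}e^{-EH}\le e^{-(E+h)H}.$$

Taking $z'$ and $z''$ down to their bounds gives $Q(s,E+h)\le z+h/\theta$.

**Step 4: lower bound on the derivative.** Let $\theta>\Theta$. Choose $z'\in(z,z+\omega)$ such that the series in (1) diverges at $(\theta,z')$ for every admissible policy.

Call an action at a state of $L$ *allowed* if it has no possible successor in $L_+$. Each $s'\in L$ has one, namely $\pi^*(s',(z+\omega/2)H)$, by (6), (7) and $W_{t+1}\le W_t/p$. Define on $L$

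$$u_0=0,\qquad u_{k+1}(s')=1+\min_{a\text{ allowed}}e^{\theta(c(s',a)-z')}\sum_{s''\in L}M(s''|s',a)u_k(s'').$$

This sequence increases to a fixed point $u$ with values in $[1,\infty]$. Minimizing actions for $u$ form an admissible policy whose series is at most $u(s)$. So $s$ belongs to $I=\{u=\infty\}$.

Let $v=u_k$ on $I$ and $v=0$ elsewhere. Since $u_k\le u_{k+1}$ and $u$ is finite on $L\setminus I$, every allowed action at a state of $I$ satisfies $v\le C+e^{\theta(c-z')}Mv$, with $C$ independent of $k$. Fix $z_1\in(z,z')$ and put $\rho=e^{\theta(z'-z_1)/2}>1$. Fix $k$ so large that $v-C\ge v/\rho$ on $I$. Then

$$e^{\theta(c-z_1)}Mv\ge\rho v\quad\text{on }I,\text{ for every allowed action}. \tag{8}$$

Take $z-1<z_0<z<z''<z_1$ and run $\pi^*$ from $(s,z''H)$. Let $\sigma$ be the first time at which $S_t\notin I$, or $B_t\notin[z_0H,z_1H]$, or the chosen action is not allowed. Put $\psi_t=v(S_t)e^{-\theta\gamma B_t}$. By (4) and (8), $\rho^{-t}\psi_t$ is a submartingale up to $\sigma$. Since $\psi_t$ is bounded up to $\sigma$,

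$$\psi_0\le\mathbb E[\psi_\sigma;\sigma<\infty].$$

The event $S_\sigma\notin I$ contributes nothing. The event $B_\sigma>z_1H$ contributes at most $\psi_0/2$ for large $H$. On the remaining event $G$ we have $\psi_\sigma\le Ce^{-\theta\gamma z_0H}$. Hence $\Pr[G]\ge\kappa e^{-\theta(z''-z_0)H}$.

On $G$, either the budget is below $z_0H$ at a state of $L$, or an action that is not allowed is chosen with budget at most $z_1H$. In both cases $W_\sigma>e^{-EH}$, by (6) and (7). Therefore

$$W(s,z''H)\ge\kappa e^{-(E+\theta(z''-z_0))H}.$$

So $Q(s,E+h)\ge z''$ whenever $h>\theta(z''-z_0)$. Letting $z_0\uparrow z$ gives $Q(s,E+h)\ge z+h/\theta$ for all small $h$.

Steps 3 and 4 prove (2). The derivative is finite by Step 1, so $\Theta>0$.

**Step 5: uniqueness.** Let $Q$ and $\tilde Q$ be two solutions, and put $\Delta(E)=\max_s[\tilde Q(s,E)-Q(s,E)]$. Suppose $\Delta(E)>0$, let $s$ be any maximizer, and suppress $E$.

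If $Q(s')\le Q(s)$, then $\tilde Q(s')\le Q(s')+\Delta\le\tilde Q(s)$, and equality requires $Q(s')=Q(s)$. So a policy admissible for $Q$ at $s$ is admissible for $\tilde Q$ at $s$, and it leaves the level set of $\tilde Q$ no later than that of $Q$. Also $\tilde Q(s)>Q(s)$. Thus (1) gives $\Theta(s,\tilde Q)\ge\Theta(s,Q)$.

It follows that the continuous function $\Delta$ has a nonpositive right derivative wherever it is positive. Since $\Delta(0)=0$, we get $\Delta\le0$. By symmetry, $Q=\tilde Q$. ∎

### B.3 Proof of Corollary 1

Start with the set $\{s'\}$, and repeatedly add the states at which every action has a possible successor in the current set. This exhausts $\mathcal S$, since otherwise the complement would be closed under a simple policy. So every policy visits $s'$ within $n$ steps with probability at least $p^n$. Hence

$$W(s,b)\ge p^nW(s',b+2n). \tag{9}$$

By (9) and continuity, $Q(s,E)=Q(E)$ does not depend on $s$. In (1) we then have $T=\infty$, and the series converges for some policy exactly when $\Lambda(\theta)<z'$. Since $\Lambda$ is nondecreasing, $\Theta=\theta(Q(E))$, and $\theta(\cdot)$ is right-continuous.

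By (2), $\int_{x_0}^{Q(E)}\theta(z)\,dz=E$ as long as $\theta(Q(E))$ is finite. This remains true slightly beyond the level $x$. The claim now follows from (6). ∎

### B.4 Proof of Theorem 2

Infeasibility for $x<\beta(s)$ is (6). Assume $x>\beta(s)$.

**Lower bound.** Fix a plan with a bounded number of moves. It has finitely many positions, so all its reserve inequalities hold with a common margin $2\delta>0$. Imitate it in the CMDP. A Step takes one time step. For a Stay, follow $K$ for $\lfloor H\log(1/m)\rfloor$ steps, and then continue until the starting state recurs.

Switch permanently to $\pi^*$ when the plan ends, or earlier if the next planned action has a possible successor $s'$ with $B_{t+1}<(\beta(s')+\delta)H$. Up to and including the switch, $B_t\ge(\beta(S_t)+\delta)H$. By (6), the policy is feasible for large $H$.

During a Stay, (F1) and Doob's inequality show that $B_t/H$ follows the monotone curve $c_K+(z-c_K)e^{t/H}$ from $z$ to $z'$, uniformly up to $o(1)$ in probability. Likewise, the discounted reward of the Stay, divided by $H$, tends to $(1-m)r_K$. So an early switch has probability $o(1)$, and the normalized return is at least the payoff of the plan minus $o(1)$.

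**Upper bound.** Fix $\delta\in(0,1)$ and any feasible policy. All estimates below are uniform in the policy.

*The reserves are respected.* Let $T$ be the first time at which the chosen action has a possible successor $s'$ with $B_{t+1}<(\beta(s')-\delta)H$. By continuity of $Q$, there is $\omega>0$ such that every such successor has $W>e^{-(E-\omega)H}$. Feasibility gives $\Pr[T<\infty]\le e^{-\omega H}/p$.

Divide time into blocks of length $\lfloor\delta H\rfloor$, and keep the blocks that start while $\gamma^t>\delta$. Their number is bounded in terms of $\delta$. Suppose a block starts before $T$ with budget $zH$, so that $z\ge-\delta$. Within the block, $\min(B_t,H)\le(z+2\delta)H$. Until $T$, all its states and all possible successors of its actions therefore lie in

$$D=\{s':\beta(s')\le z+3\delta\}.$$

Cut the block into *pieces*. A piece is either a maximal run of pairs in one maximal end component of $D$, or a single step using a pair outside these components. By (F3), the expected total number of pieces before $T$ is bounded. Choose $N$, independent of $H$, such that this number exceeds $N$ with probability at most $\delta$. Stop at $T$, after $N$ pieces, or after the last block, whichever comes first. This discards at most $2\delta+o(1)$ of normalized expected return.

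*Runs are nearly balanced.* For a run $[t_1,t_2)$, let

$$\nu(s',a)=H^{-1}\sum_{t_1\le t<t_2}\gamma^t\mathbf 1\{S_t=s',A_t=a\}.$$

Its mass is $\gamma^{t_1}-\gamma^{t_2}$. By summation by parts, its balance defect at $s'$ is $O(1/H)$ plus an increment of the martingale

$$H^{-1}\sum_t\gamma^t\big(\mathbf 1\{S_{t+1}=s'\}-M(s'|S_t,A_t)\big),$$

whose total variance is at most $1/H$. By Doob's inequality, all defects of all runs are at most $H^{-1/3}$ on an event $G$ of probability $1-o(1)$.

By compactness there is $\xi=\xi(H)\to0$ such that, on $G$, each $\nu$ is within $\xi$ in $\ell^1$ of a balanced measure $\nu'$ of equal mass on the same end component. We may assume $\xi\ge(x+6)/H$ and $N\xi\le\delta$.

*Verification.* Put $F(s',w,y)=wR_\beta(s',y/w)$ and $y_t=\gamma^tB_t/H$. If the $j$th piece ends at time $t$, set

$$\Psi_j=H^{-1}\sum_{k<t}\gamma^kr(S_k,A_k)+F(S_t,\gamma^t,y_t+6\delta-j\xi)-j\xi.$$

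A block starting with weight $w$ and budget $zH$ has total mass at most $\delta w$. Hence every ratio $y/w$ used below in that block is at least $z+4\delta>\max_D\beta$. This justifies each use of (3).

Consider a run. By the first inequality in (3), a minimum of $R_\beta(\cdot,y/w)$ over the end component propagates to all successors within it. So this function is constant on the component. By (F1), $\nu'$ is a combination of classes $K_i$ of the component, with masses $u_i$. For $s'\in K_i$, the second inequality in (3) reads

$$F(s',w,y)\ge u_ir_{K_i}+F(s',w-u_i,y-u_ic_{K_i}).$$

Apply this to the classes in turn. The cost and reward of $\nu'$ differ from those of $\nu$ by at most $\xi$, and $F$ is nondecreasing in $y$. Hence $\Psi_{j+1}\le\Psi_j$ on $G$. Off $G$, the increment is bounded by a constant.

Now consider a single step, conditionally on the past and the chosen action. The weight decreases. The ratio $y/w$ does not increase, because $y\le x+6$ implies $y-\xi\le\gamma y$. The normalized reward is at most $\xi$. By the first inequality in (3), the conditional expected increment of $\Psi$ is nonpositive.

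Summing over at most $N$ pieces, and using $F\ge0$, gives

$$V^\pi(s)/H\le R_\beta(s,x+6\delta)+2\delta+o(1).$$

Let $H\to\infty$ and then $\delta\to0$. ∎

### B.5 Proof of Theorem 3

Fix $\delta>0$ such that $[x-10\delta,x+10\delta]$ misses $\Xi$, and let $J=[(x-2\delta)H,(x+2\delta)H]$. Throughout, $H$ is large. By Assumption 1 and (F2), each class extends to a simple policy that has no other class. Applying Lemma 1 to a class of cost $x_0$ gives $W(s,b)\le e^{-\kappa H}$ for all $s$ and $b\in J$.

**Lemma 3 (Regularity of $W$).** *There are $C,\theta>0$ such that, for all $s$, $b\in J$ and $y\ge0$:*

1. *For each fixed $j$ and large $H$: if $\pi^*$ started at $(s,b)$ surely keeps $W_t\le\alpha$ for $t\le jn$, then $W(s,b-j\delta)\le\alpha$.*
2. *If $b+y\in J$, then $W(s,b)\le Ce^{Cy}W(s,b+y)$.*
3. *$W(s,b+y)\le Ce^{-\theta y}W(s,b)$.*

*Proof.* (1) All budgets in this argument are within $O(jn)$ of $J$. By (4) and the choice of $\delta$, traversing a simple cycle changes such a budget by at least $2\delta$ in absolute value.

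We use induction on $j$, the case $j=0$ being trivial. The induction hypothesis gives $W(S_t,B_t-(j-1)\delta)\le\alpha$ for all $t\le n$. Every path of $n$ steps contains a simple cycle. At the endpoint of that cycle with the larger budget,

$$W(S_t,B_t-(j+1)\delta)\le\alpha.$$

Starting from $b-j\delta$, copy the actions of $\pi^*$ until this inequality first holds. The shortfall is then at most $j\delta\gamma^{-n}\le(j+1)\delta$. Continuing optimally gives risk at most $\alpha$.

(2) Since $W_{t+1}\le W_t/p$, part (1) with $j=1$ gives $W(s,b-\delta)\le p^{-n}W(s,b)$. Iterate this inequality.

(3) We may assume $\alpha=W(s,b)>0$. Take constants $\kappa_0\le1$ and $C_0$ from Lemma 2 with $z=x+4\delta$ and $z'=x+3\delta$, valid for all subsets and starting states. Put

$$D=\{s':W(s',b+C_0)\le2\alpha/\kappa_0\},$$

which contains $s$. Some simple policy started at $s$ stays in $D$ and reaches only classes with $c_K<x+4\delta$. Otherwise Lemma 2 would give $\alpha\ge\kappa_0\min(1,2\alpha/\kappa_0)=2\alpha$. By the choice of $\delta$, these classes have $c_K<x-10\delta$.

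For $y\ge C_0+2$, follow that policy from $b+y$ until the budget falls below $b+C_0+2$, and then use $\pi^*$. The remaining risk at the switch is at most $2\alpha/\kappa_0$, and Lemma 1 bounds the probability of switching by $Ce^{-\theta y}$. For smaller $y$, use monotonicity. ∎

**Lemma 4 (The safest policy saves).** *There is $N$, independent of $H$, such that $\mathbb E_{\pi^*}[B_N-B_0]\ge1$ from every $(s,b)$ with $|b-d|\le\delta H$.*

*Proof.* For fixed $N$ and large $H$, all budgets below lie in $J$. By Lemma 3(3), there is a fixed $j$ such that $W(S_t,B_t-j\delta)>2W_t$ whenever $W_t>0$. Put $N_0=jn$. By Lemma 3(1), $W$ then exceeds $2W_t$ along some path of at most $N_0$ further steps. This path has probability at least $p^{N_0}$.

Stop the ratio $W_{t+k}/W_t$ when it exceeds 2 or when $k=N_0$, and call the result $Z$. Then $\mathbb EZ=1$, so

$$\mathbb E\sqrt Z=1-\tfrac12\mathbb E(\sqrt Z-1)^2\le\rho:=1-\tfrac12p^{N_0}(\sqrt2-1)^2.$$

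Since $\sqrt{W_t}$ is a supermartingale, it follows that

$$\mathbb E\big[\sqrt{W_{t+k}/W_t};\,W_t>0\big]\le\rho^{\lfloor k/N_0\rfloor}.$$

Call $[t,t+k]$ a *loop* if $S_{t+k}=S_t$. For a constant $v\in(0,\delta/2]$, call a loop *slow* if it gains less than $vk$ in budget. On a slow loop with $W_t>0$, Lemma 3(2) gives $W_{t+k}/W_t\ge C^{-1}e^{-Cvk}$. For $v$ small enough, Markov's inequality shows that this has probability at most $Ce^{-\kappa k}$.

A loop with $W_t=0$ is never slow. Indeed, Lemma 3(2) then shows that $W(S_t,\cdot)$ vanishes on all of $J$, so $B_t-U(S_t)\ge\delta H/2$. By (5), the loop gains at least $(\gamma^{-k}-1)\delta H/2\ge\delta k/2$.

Thus, except with probability $CN^2e^{-\kappa\sqrt N}$, no loop of length at least $\sqrt N$ in $[0,N]$ is slow. By repeatedly passing to the last visit of the current state, any path splits into at most $n$ loops and at most $n$ single steps. Each step loses at most 2. Therefore

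$$\mathbb E[B_N-B_0]\ge vN-O(n\sqrt N)-O(N^3e^{-\kappa\sqrt N}),$$

which exceeds 1 for large $N$. ∎

**The Lagrangian.** Maximize $\sum_Ku_Kr_K$ over probability vectors $u$ with $\sum_Ku_Kc_K\le x$. Let $\lambda\ge0$ be an optimal multiplier, and put $g=\max_K(r_K-\lambda c_K)$. By complementary slackness and $x\notin\Xi$, some class attaining $g$ has cost below $x-10\delta$. If $\lambda>0$, another has cost above $x+10\delta$. Extend these to simple policies $\pi_-$ and $\pi_+$ with one class each. If $\lambda=0$, put $\pi_+=\pi_-$.

By (F1) and summation by parts, every policy satisfies

$$V^\pi(s)\le gH+\lambda\mathbb E_\pi X+C. \tag{10}$$

A suitable random initial choice between $\pi_-$ and $\pi_+$ is feasible for (ExpCP) and earns $gH+\lambda d-O(1)$. So $V_{\rm Exp}=gH+\lambda d+O(1)$. Outage probability at most $1/H$ implies $\mathbb EX\le d+1$, and (10) then proves the converse in Theorem 3.

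**The policy.** By Lemma 3(3), choose $y\ge2$ with $y=O(\log(2+1/\eta))$ and

$$W(s',d+y-2)\le\eta W(s',d)\quad\text{for all }s'.$$

By Lemma 1, choose a constant $y_0$ such that $\pi_-$, started with budget at least $d+y+y_0$, falls below $d+y$ with probability at most $1/4$. If $y+y_0+2>\delta H$, use $\pi^*$ throughout, which loses at most $H=O(y)$. Otherwise start with saving, and alternate the following phases.

- *Saving.* Use $\pi^*$ until $B_t\ge d+y+y_0$.
- *Earning.* Proceed in blocks of length $\ell=\lfloor\delta H/2\rfloor$. Use $\pi_+$ in a block that starts at a time $t\le H^2$ with $B_t\ge(x+3\delta)H$, and use $\pi_-$ in every other block. End the phase as soon as $B_t<d+y$.

**Outage probability.** A $\pi_+$ block keeps the budget at least $(x+2\delta)H$. By Lemma 1, the run of $\pi_-$ that follows it falls below $d+y$ with probability at most $Ce^{-\kappa H}$. So each earning phase ends with conditional probability at most $1/4+C(H^2+1)e^{-\kappa H}\le1/2$. The expected number of returns to saving is therefore at most 1.

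The budget can first become negative only in a saving phase. For the first such phase, this has probability at most $W(s,d)$. Each later one starts with budget at least $d+y-2$, so its conditional risk is at most $\eta\max_{s'}W(s',d)$. This proves the outage bound.

In the ergodic case, (9) and Lemma 3(2) give $\max_{s'}W(s',d)\le CW(s,d)$. It then suffices to replace $\eta$ by $\eta/C$.

**Return.** Write $V^\pi=\mathbb E\sum_t\gamma^t(r-\lambda c)(S_t,A_t)+\lambda\mathbb EX$. We bound the two terms in turn.

At the start of a saving phase, imagine running $\pi^*$ indefinitely. Observe it every $N$ steps until the observed budget leaves $[d-\delta H,\,d+y+y_0)$. By Lemma 4, the observed increments have conditional mean at least 1, and they are bounded by $2N$. Optional stopping bounds the expected exit time by $O(y)$. For small $\kappa$, the observed process $e^{-\kappa B}$ is a supermartingale, so a downward exit has probability at most $e^{-\kappa\delta H}$. After an upward exit, the phase has already ended. Hence the expected discounted length of the phase is at most $O(y)+He^{-\kappa\delta H}=O(y)$. Each of its steps loses at most $1+\lambda$ relative to $g$.

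By (F1) and optional stopping, an earning block that starts at time $t$ loses at most $C\gamma^t$ in expectation relative to $g$, even if it is interrupted. An earning phase therefore loses at most $C/(1-\gamma^\ell)=O(1)$. The expected number of phases is bounded, so the first term is at least $gH-O(y)$.

It remains to bound $\mathbb EX$ when $\lambda>0$. By (F1) and Azuma's inequality, every $\pi_+$ block has average cost at least $x+5\delta$, except on an event of probability $O(H^2e^{-\kappa H})$. Off this event, every block that starts by time $H^2$ starts with budget at most $(x+4\delta)H$. This follows by induction from three observations:

- The first block of a phase starts below $(x+2\delta)H$.
- A $\pi_-$ block starts below $(x+3\delta)H$ and gains at most $\delta H$.
- A $\pi_+$ block stays at or below $(x+5\delta)H$, so by (4) it ends no higher than it began.

Thus $B_t\le H$ at $t=\lfloor H^2\rfloor$, and $X\ge d-\gamma^tB_t\ge d-1$. It follows that $\mathbb EX\ge d-2$. Altogether, $V^\pi\ge gH+\lambda d-O(y)$. ∎

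### B.6 Proof of Proposition 1

The reward of action $a$ is $a/4+1/4-\frac12\mathbf 1\{a=1\}$, and $\mathbb E[A_t/4]=\mathbb Ec_{t+1}$. Hence

$$V^\pi(0)=\frac H4+\frac{\mathbb EX}\gamma-\frac12\sum_t\gamma^t\Pr[A_t=1].$$

Mixing actions 2 and 3 gives $V_{\rm Exp}=H/4+d/\gamma$ for large $H$. A policy as in the statement has $\mathbb EX\le d+o(1)$. So it suffices to show that it must use action 1 often.

Put $w(b)=W(0,b)$ and $\Delta(u)=w(u-1)-w(u)\ge0$. Since $W(1,b)=w(b-1)$, the optimality equation reads

$$w(\gamma u)=w(u)+\Delta(u)/4.$$

Any action other than 1 raises the conditional mean of $W_{t+1}$ above $W_t$ by at least $\Delta(B_{t+1})/4$.

Take $\delta$ and $J$ as in B.5. For $u\in J$ we have $u/H\le3/4$, so $[\gamma(u-\frac14),u-\frac14]\subseteq[u-1,u]$. This gives $\Delta(u-\frac14)\le4\Delta(u)$. For $|u-d|\le\delta H$ and any fixed integer $k$, iteration yields $w(u-k)-w(u)\le C_k\Delta(u)$. By Lemma 3(3), we can choose $k$ with $w(u-k)\ge2w(u)$. Thus $\Delta(u)\ge\kappa w(u)$.

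For $t<T\le\delta H/2$, Lemma 3(2) now gives $\Delta(B_{t+1})\ge\kappa e^{-CT}w(d)$. Also $w(d)>0$, because $U(0)=\gamma H>d$. The outage probability is at least $\mathbb EW_T$, so

$$\eta\,w(d)\ge\mathbb EW_T-W_0\ge\kappa e^{-CT}w(d)\sum_{t<T}\Pr[A_t\ne1].$$

Take $T=\lfloor\kappa'\min\{\log(1/\eta),H\}\rfloor$ with $\kappa'$ small. Then $\sum_{t<T}\Pr[A_t\ne1]=O(1)$, and $\gamma^t\ge1/2$ for $t<T$. Hence $\sum_t\gamma^t\Pr[A_t=1]\ge T/2-O(1)$, which proves the claim. ∎
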